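# PRIMAL-DUAL SPLITTING AT THE RATE $\mathcal O(1/N)$ AND THE UMD PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang and Yang proved that the golden ratio primal-dual algorithm solves bilinear saddle point problems in Euclidean spaces at the rate $\mathcal O(1/N)$ in function value residual, in constraint violation and, for bounded domains, in the true duality gap. We ask in which geometries this rate is attainable, allowing proximal steps with adaptively chosen convex kernels. Standard methods need a strongly convex distance generating function on each side, which is not available with dimension-free constants in $\ell_p$ for $p>2$. We show that it suffices for both spaces to have the UMD property (unconditionality of martingale differences). The algorithm uses the linear operator only through products with vectors, and restarting it gives $\mathcal O(1/N^2)$ when the primal function is strongly convex. This covers all $L_p$ spaces and Schatten classes with $1<p<\infty$, and the $\ell_1$, $\ell_\infty$, nuclear and spectral norms up to logarithmic factors. For general norms, these are bounds on the number of oracle calls. For operators from $\ell_p$ to $\ell_p$, we give an explicit algorithm with linear overhead per iteration. Conversely, if $E$ is reflexive and deterministic splitting algorithms attain $\mathcal O(1/N)$ on $L_2(E)$ paired with its dual, then $E$ has the UMD property.

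**Key words:** *bilinear saddle point problem, primal-dual algorithm, duality gap, UMD space, Bellman function, oracle complexity*

**Mathematics Subject Classification:** *90C25, 90C47, 90C60, 46B09, 60G42*

## 1 Introduction

Let $X$ and $Y$ be nonzero real reflexive Banach spaces, for instance finite-dimensional spaces with arbitrary norms. We study the problem

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y):=g(x)+\langle Kx,y\rangle-f^*(y).\tag{1.1}$$

Here $g:X\to(-\infty,+\infty]$ and $f:Y^*\to(-\infty,+\infty]$ are closed, proper and convex, and $f^*$ is the conjugate of $f$. The operator $K:X\to Y^*$ is linear and bounded, with adjoint $K^\top:Y\to X^*$. The primal and dual objectives are

$$\mathcal P(x):=g(x)+f(Kx),\qquad \mathcal D(y):=-f^*(y)-g^*(-K^\top y).$$

Minimizing $\mathcal P$ is the same as solving

$$\min_{x\in X,\,w\in Y^*}\{\Phi(x,w):=g(x)+f(w)\ \text{ s.t. }\ Kx-w=0\}.\tag{1.2}$$

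A full-splitting algorithm accesses $g$, $f^*$ and $K$ separately. Outside Hilbert spaces, it must also choose the kernel of its proximal steps. We use the following model.

**Assumption 1.1.** Products with $K$ and $K^\top$ are available. Given a continuous convex function $\varphi$ such that $g+\varphi$ has a minimizer, a *proximal call* to $g$ returns a minimizer $x$, the value $g(x)$, and some $u\in\partial g(x)$ with $-u\in\partial\varphi(x)$. Proximal calls to $f^*$ are defined in the same way.

Euclidean proximal steps, Bregman steps with continuous kernels and the subproblems of ADMM are all of this form. If $\varphi$ is differentiable, then $u$ is determined by $x$. If a call has several valid answers, an algorithm must work for each of them.

### 1.1 Notation

All norms are written $\|\cdot\|$, and $L>0$ is an upper bound on $\|K\|$. The indicator function of the closed unit ball is $\iota$, and $L_2(E):=L_2([0,1];E)$. For a finite sequence $d=(d_1,\dots,d_n)$ in a Banach space, we put

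$$[d]:=\Big(\mathbb E\Big\|\sum_{i=1}^n r_id_i\Big\|^2\Big)^{1/2},$$

where the $r_i$ are independent uniform signs. The Lagrangian of (1.2) is $\mathcal L(x,w,y):=\Phi(x,w)+\langle Kx-w,y\rangle$.

### 1.2 Related algorithms

In Euclidean spaces, the rate $\mathcal O(1/N)$ for (1.1) is attained by smoothing [18], mirror prox [17], the algorithm of Chambolle and Pock [5] and the golden ratio primal-dual algorithm (GRPDA) [7]. Its order is optimal in high dimension [19, 27].

The non-Euclidean versions of these results [6, 17, 18] require a strongly convex distance generating function on each domain. On the unit ball of $\ell_p^m$ with $p>2$, a 1-strongly convex function varies by at least $m^{1-2/p}/2$. For $K:\ell_p^m\to\ell_p^m$, the resulting bound is therefore of order $m^{1/2-1/p}/N$. Smoothing combined with uniformly convex kernels [8] removes the dimension but gives only $N^{-1/2-1/p}$. For smooth minimization with a gradient oracle, a loss in the exponent is unavoidable [12].

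Sherman [24] overcame this obstacle for a box paired with a simplex, using an area-convex regularizer built from the absolute values of the entries of $K$. Jambulapati and Tian [14] refined the method and extended it to a box paired with a spectraplex. These constructions are specific to their domains and use more of $K$ than its products with vectors. For a simplex paired with a simplex or a Euclidean ball, where good strongly convex functions exist, the number of products can be reduced below the classical bound [15].

Closest in technique is the work of Foster, Rakhlin and Sridharan [11]. They used Burkholder's method [3] to relate the UMD property to online regret bounds in terms of Rademacher averages of the losses. Applied directly to (1.1), such bounds give $\mathcal O(1/\sqrt N)$ even in Hilbert spaces. Faster rates in games come from regret bounds with a negative stability term [20, 26], which is normally supplied by strong convexity.

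### 1.3 Motivation and contributions

Given a saddle point $(\bar x,\bar y)$, many analyses of (1.1) bound

$$G(x,y):=\Psi(x,\bar y)-\Psi(\bar x,y).\tag{1.3}$$

Chang and Yang [7] stressed that $G$ can vanish away from the solution set. They proved rates for GRPDA in the function value residual and constraint violation of (1.2). When $f$ and $g^*$ are Lipschitz continuous, they also bounded the true gap $\mathcal P(x)-\mathcal D(y)$.

The true gap does not depend on a norm, but the Lipschitz constants do. In the least absolute deviation experiment of [7], $f$ is 1-Lipschitz for the $\ell_1$ norm, while its Euclidean constant is the square root of the number of observations. This leads us to ask for which norms the rate $\mathcal O(1/N)$ survives.

The answer is given by the UMD constant $\beta_E$ of a space $E$, recalled in Section 2. Under Assumption 1.1, we prove the following.

- If $X$ and $Y$ are UMD spaces, $g^*$ is $R_x$-Lipschitz and $f$ is $R_y$-Lipschitz, a deterministic full-splitting algorithm reaches a true gap of at most $24\beta_X^2\beta_Y^2LR_xR_y/N$. If only a saddle point is assumed, the residual and the violation in (1.2) are $\mathcal O(1/N)$. When $g$ is strongly convex with known modulus, the rates become $\mathcal O(1/N^2)$. These results count oracle calls, and we do not claim that the kernels can be computed efficiently for every norm.
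- For $K:\ell_p\to\ell_p$, we give closed-form kernels that are separable over the coordinates. The resulting $\mathcal O(1/N)$ bound is dimension-free for $1<p<\infty$ and has a polylogarithmic factor for $p\in\{1,\infty\}$.
- If $E$ is reflexive but not UMD, no deterministic algorithm attains $\mathcal O(1/N)$ on $X=L_2(E)$, $Y=X^*$. This holds even for $K=I$ and for the weaker measure (1.3).

As an example, consider minimizing the spectral norm of $K(x)-b$ over $m\times m$ matrices $x$ of spectral norm at most one. Suppose that $K$ maps $m\times m$ matrices to $m\times m$ matrices and does not increase this norm. Our first result shows that $\mathcal O(\epsilon^{-1}\log^4m)$ applications of $K$ and $K^\top$ give accuracy $\epsilon$. Up to logarithms, the earlier bounds known to us are $\epsilon^{-2}$ and $\sqrt m\,\epsilon^{-1}$.

### 1.4 Organization

Section 2 collects facts on martingales. Section 3 presents and analyzes the algorithm in UMD spaces, and Section 4 treats the explicit $\ell_p$ case. Section 5 proves the converse, and Section 6 concludes.

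## 2 Preliminaries

All martingales below are defined on finite probability spaces with filtrations $\mathcal F_0\subset\dots\subset\mathcal F_m$, where $\mathcal F_0$ is trivial. The *UMD constant* $\beta_E\in[1,+\infty]$ is the least $\beta$ such that

$$\Big\|\sum_i\theta_ie_i\Big\|_{L_2}\le\beta\Big\|\sum_ie_i\Big\|_{L_2}$$

for all $E$-valued martingale difference sequences $(e_i)$ and all fixed signs $\theta_i=\pm1$. The space $E$ is *UMD* if $\beta_E<\infty$.

We use the following standard facts [13, Chapter 4]. UMD spaces are reflexive, Hilbert spaces have constant 1, and $\beta_{E^*}=\beta_{L_2(E)}=\beta_E$. For $1<p<\infty$, the $L_p$ spaces and the Schatten $p$-classes satisfy $\beta_E\le C\max\{p,p/(p-1)\}$ with an absolute constant $C$ [4, 13, 21]. Comparing norms then gives $\beta_E=\mathcal O(\log(m+1))$ for $\ell_1^m$, for $\ell_\infty^m$, and for the nuclear and spectral norms on $m\times m$ matrices.

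**Lemma 2.1.** *The quantity $[\cdot]$ is a norm on sequences of a given length, and inserting terms into a sequence does not decrease it. For sequences $d$ in $X$ and $\delta$ in $X^*$,*

$$\sum_i\langle\delta_i,d_i\rangle\le[\delta][d],\qquad[(Kd_i)_i]\le L[d].$$

*Proof.* The claim on insertion is Jensen's inequality for the new signs. For the first inequality, write $\sum_i\langle\delta_i,d_i\rangle=\mathbb E\langle\sum_ir_i\delta_i,\sum_ir_id_i\rangle$ and apply Cauchy–Schwarz. The other claims are immediate. □

An adapted sequence $(d_i)$ is *tangent* to $(e_i)$ if $d_i$ and $e_i$ have the same conditional law given $\mathcal F_{i-1}$ for each $i$. The next lemma is a form of the decoupling theorem of McConnell and Hitczenko [13, 16].

**Lemma 2.2.** *Let $(e_i)$ be a martingale difference sequence in a UMD space $E$, and let $(d_i)$ be tangent to it. Then $(\mathbb E[d]^2)^{1/2}\le\beta_E^2\|\sum_ie_i\|_{L_2}$.*

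*Proof.* Conditionally on $\mathcal F_m$, draw independent vectors $e_i'$, where $e_i'$ has the conditional law of $e_i$ given $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$ and $e_1',\dots,e_{i-1}'$, the vectors $d_i$ and $e_i'$ are independent, identically distributed and centered. Hence

$$\tfrac12(e_1'+d_1),\ \tfrac12(e_1'-d_1),\ \tfrac12(e_2'+d_2),\ \tfrac12(e_2'-d_2),\ \dots$$

is a martingale difference sequence with sum $\sum_ie_i'$. For fixed signs $r_i$, a change of signs turns this sum into $\sum_ir_id_i$. Thus $\|\sum_ir_id_i\|_{L_2}\le\beta_E\|\sum_ie_i'\|_{L_2}$.

A change of signs is reversible, so the same construction with $e_i$ in place of $d_i$ gives $\|\sum_ie_i'\|_{L_2}\le\beta_E\|\sum_ie_i\|_{L_2}$. Combine the two bounds, square, and average over the $r_i$. □

We also need two classical results.

**Lemma 2.3** (Burkholder [4])**.** *Let $1<q<\infty$, $\bar p=\max\{q,q/(q-1)\}$ and $\alpha_q=q(1-1/\bar p)^{q-1}$. For $h,k$ in a Hilbert space, let*

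$$U(h,k):=\alpha_q\big(|k|-(\bar p-1)|h|\big)(|h|+|k|)^{q-1}.$$

*Then $U(h,k)\ge|k|^q-(\bar p-1)^q|h|^q$. Moreover, $t\mapsto U(h+th',k+tk')$ is concave whenever $|k'|\le|h'|$.*

**Lemma 2.4** (Lyapunov; see [23, Theorem 5.5])**.** *Let $\Omega\subset[0,1]$ be measurable, let $H:\Omega\to\mathbb R^k$ be integrable, and let $t_1,\dots,t_l\ge0$ sum to one. Then $\Omega$ has a measurable partition with $\int_{\Omega_j}H=t_j\int_\Omega H$ for all $j$.*

## 3 A primal-dual algorithm in UMD spaces and its analysis

### 3.1 The algorithm

A *rule* on a space $E$ is a deterministic procedure of the following kind. In round $n$, it uses its past inputs to announce a center $z_n\in E$ and a continuous convex kernel $\varphi_n$ of superlinear growth. It then receives an input $(d_n,v_n,\delta_n)\in E\times E^*\times E^*$ with $v_n\in\partial\varphi_n(d_n)$. Its *regret* is the affine function

$$\Lambda_n(x):=\sum_{i=1}^n\langle\delta_i-v_i,\ z_i+d_i-x\rangle,\qquad\Lambda_0:=0.\tag{3.1}$$

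The algorithm uses one rule on $X$ and one on $Y$. Quantities belonging to the rule on $Y$ carry a prime.

**Algorithm 3.1.**

**Step 0.** Choose $\tau,\sigma>0$ and $x_0\in X$. Set $n=1$.

**Step 1.** Obtain $(z_n,\varphi_n)$ and $(z_n',\varphi_n')$ from the rules. Put $\tilde x_n=x_0+z_n$ and $\tilde y_n=z_n'$. Compute

$$\begin{aligned}x_n&\in\operatorname*{argmin}_x\ \{g(x)+\langle K^\top\tilde y_n,x\rangle+\varphi_n(x-\tilde x_n)/\tau\},\\ y_n&\in\operatorname*{argmin}_y\ \{f^*(y)-\langle K\tilde x_n,y\rangle+\varphi_n'(y-\tilde y_n)/\sigma\}.\end{aligned}$$

Let $u_n\in\partial g(x_n)$ and $w_n\in\partial f^*(y_n)$ be the subgradients returned by these calls.

**Step 2.** Give the rules the inputs

$$\begin{aligned}d_n&=x_n-\tilde x_n,&v_n&=-\tau(u_n+K^\top\tilde y_n),&\delta_n&=\tau K^\top d_n',\\ d_n'&=y_n-\tilde y_n,&v_n'&=-\sigma(w_n-K\tilde x_n),&\delta_n'&=-\sigma Kd_n.\end{aligned}$$

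**Step 3.** Increase $n$ by one and return to Step 1.

The output $(\hat x_N,\hat w_N,\hat y_N)$ is the arithmetic mean of the first $N$ triples $(x_n,w_n,y_n)$. The subproblems are solvable by reflexivity and superlinear growth, and their optimality conditions make the inputs admissible. An iteration uses one proximal call to each function and two products with each of $K$ and $K^\top$.

In a Hilbert space, the rule $\varphi_n=\frac12\|\cdot\|^2$, $z_{n+1}=z_n+v_n-\delta_n$ yields Tseng's method [25]. We now construct a rule on an arbitrary UMD space $E$. It will depend only on the norm of $E$. Put $\kappa:=\beta_E^2$.

A *history* is a finite sequence $s=((\delta_i,d_i))_i$ in $E^*\times E$. We write $\oplus$ for concatenation and set

$$\Pi(s):=\tfrac12[d]^2-\tfrac12[\delta]^2.$$

A *continuation* consists of a martingale difference sequence $(e_i)$, possibly empty, and an adapted random history $\check s=((\check\delta_i,\check d_i))_i$ of the same length, with $(\check d_i)$ tangent to $(e_i)$. In the spirit of [3, 11], define the Bellman function

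$$B_s(x):=\sup\ \mathbb E\Big(\Pi(s\oplus\check s)+\sum_i\langle\check\delta_i,\check d_i-e_i\rangle-12\kappa^2\Big\|x+\sum_ie_i\Big\|^2\Big),\tag{3.2}$$

where the supremum is over all continuations.

**Lemma 3.2.** *The following hold for every history $s$ and every $x\in E$.*

(i) *$\Pi(s)-12\kappa^2\|x\|^2\le B_s(x)\le\frac32[(d_i)_i]^2-\kappa^2\|x\|^2$.*

(ii) *$B_{s\oplus(0,d)}(x)\ge B_s(x)$, and $d\mapsto B_{s\oplus(\delta,d)}(x)$ is convex and continuous for each $\delta\in E^*$.*

(iii) *Let $(e,d,\delta)$ be a finitely valued random triple such that $\mathbb Ee=0$ and $d$ has the same law as $e$. Then*

$$B_s(x)\ge\mathbb E\big(\langle\delta,d-e\rangle+B_{s\oplus(\delta,d)}(x+e)\big).$$

(iv) *$B_s$ is concave and continuous.*

*Proof.* (i) The empty continuation gives the lower bound. For the upper bound, fix a continuation and let $a=[(d_i)_i]$ and $\rho=\|x+\sum_ie_i\|_{L_2}$. Jensen's inequality gives $\|x\|\le\rho$, so $\|\sum_ie_i\|_{L_2}\le2\rho$. By Lemma 2.2, both $[\check d]$ and $[e]$ have $L_2$ norm at most $2\kappa\rho$. By Lemma 2.1,

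$$\begin{aligned}\Pi(s\oplus\check s)+\sum_i\langle\check\delta_i,\check d_i-e_i\rangle&\le\tfrac12(a+[\check d])^2-\tfrac12[\check\delta]^2+[\check\delta][\check d-e]\\&\le\tfrac12(a+[\check d])^2+\tfrac12[\check d-e]^2.\end{aligned}$$

The expectation in (3.2) is therefore at most

$$\tfrac12(a+2\kappa\rho)^2+8\kappa^2\rho^2-12\kappa^2\rho^2\le\tfrac32a^2-\kappa^2\rho^2\le\tfrac32a^2-\kappa^2\|x\|^2.$$

(ii) The inequality follows from Lemma 2.1. The function of $d$ is a supremum of convex functions. It is locally bounded by (i), hence continuous.

(iii) Use $(e,d,\delta)$ as the first step of a continuation. After each of its outcomes, append a nearly optimal continuation for $B_{s\oplus(\delta,d)}(x+e)$, padded with zeros to a common length.

(iv) Take $d=e$ and $\delta=0$ in (iii), and apply (ii). This gives $B_s(x)\ge\mathbb EB_s(x+e)$ for every centered, finitely valued $e$, which is concavity. Continuity follows from (i). □

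Suppose that $n-1$ rounds have been played, and let $s=((\delta_i,d_i))_{i<n}$. Put

$$F:=\Lambda_{n-1}+B_s,\qquad V_{n-1}:=\max F,\qquad z_n\in\operatorname{argmax}F.\tag{3.3}$$

The maximum is attained because $E$ is reflexive and $-F$ is convex, continuous and coercive. We fix a selection of maximizers once and for all. For $d,e\in E$, define

$$W(d,e):=\sup_{\delta\in E^*}\big\{\Lambda_{n-1}(z_n+e)+\langle\delta,d-e\rangle+B_{s\oplus(\delta,d)}(z_n+e)\big\}-V_{n-1}.$$

The kernel is the largest weight of a path starting at $d$:

$$\varphi_n(d):=\sup\Big\{\sum_{i=1}^kW(e_{i-1},e_i):\ k\ge0,\ e_0=d,\ e_1,\dots,e_k\in E\Big\}.\tag{3.4}$$

This imitates Rockafellar's construction of a potential for a cyclically monotone operator [22]. The key point is that shifting a cycle by one position preserves the uniform law on its points. Tangent sequences therefore rule out cycles of positive weight.

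**Lemma 3.3.** *The function $\varphi_n$ is finite, convex and continuous, and it grows at least quadratically. Moreover,*

$$W(d,e)+\varphi_n(e)\le\varphi_n(d)\qquad\text{for all }d,e\in E.\tag{3.5}$$

*Proof.* Write $z=z_n$ and $V=V_{n-1}$. We first show that

$$\sum_{i=1}^kW(e_{i-1},e_i)\le0\qquad\text{whenever }e_k=e_0.\tag{3.6}$$

Fix $\xi_1,\dots,\xi_k\in E^*$ and $t\in(0,1)$, and let $\bar e=\frac1k\sum_{i=1}^ke_i$. Define a random triple by

$$(e,d,\delta)=\begin{cases}(e_i-t\bar e,\ e_{i-1}-t\bar e,\ \xi_i)&\text{with probability }t/k,\quad i=1,\dots,k,\\(-t\bar e,\ -t\bar e,\ 0)&\text{with probability }1-t.\end{cases}$$

Then $\mathbb Ee=0$, and $d$ has the law of $e$ because $e_0=e_k$. Apply Lemma 3.2(iii) at $z+t\bar e$ and add the affine function $\Lambda_{n-1}$. By Lemma 3.2(ii), the value at the last outcome is at least $F(z)=V$. Hence

$$V\ge F(z+t\bar e)\ge(1-t)V+\frac tk\sum_{i=1}^k\Big(\Lambda_{n-1}(z+e_i)+\langle\xi_i,e_{i-1}-e_i\rangle+B_{s\oplus(\xi_i,\,e_{i-1}-t\bar e)}(z+e_i)\Big).$$

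Subtract $(1-t)V$, divide by $t$, and let $t\downarrow0$, using the continuity in Lemma 3.2(ii). Taking the supremum over the $\xi_i$ proves (3.6).

Choosing $\delta=0$ in the definition of $W$ gives $W(e,d)\ge F(z+d)-V$ for every $e$. Close any path in (3.4) by a step back to $d$. Then (3.6) yields

$$0\le\varphi_n(d)\le V-F(z+d),$$

so $\varphi_n$ is locally bounded. By Lemma 3.2(ii), $W$ is convex in its first argument. Thus $\varphi_n$ is a supremum of convex functions, and so it is convex and continuous.

Lemmas 2.1 and 3.2(i) give $\varphi_n(d)\ge W(d,0)\ge\frac12\|d\|^2-C$, with $C$ independent of $d$. Finally, (3.5) follows by prefixing the step from $d$ to $e$ to any path starting at $e$. □

### 3.2 Convergence results

The rule just constructed has a regret bound with a negative stability term, although no strong convexity is assumed.

**Lemma 3.4.** *For any admissible inputs over $N$ rounds, the rule (3.3)–(3.4) satisfies*

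$$\Lambda_N(x)\le12\beta_E^4\|x\|^2+\tfrac12[(\delta_n)_{n\le N}]^2-\tfrac12[(d_n)_{n\le N}]^2\qquad\text{for all }x\in E.$$

*Proof.* Let $s_n$ be the history after round $n$. Write $x=z_n+e$. By (3.1), the inclusion $v_n\in\partial\varphi_n(d_n)$ and (3.5),

$$\begin{aligned}\Lambda_n(x)+B_{s_n}(x)&\le V_{n-1}+W(d_n,e)+\langle v_n,e-d_n\rangle\\&\le V_{n-1}+W(d_n,e)+\varphi_n(e)-\varphi_n(d_n)\le V_{n-1}.\end{aligned}$$

Thus $V_n\le V_{n-1}$. The upper bound in Lemma 3.2(i) gives $V_0\le0$, so $\Lambda_N\le-B_{s_N}$. Now apply the lower bound in Lemma 3.2(i). □

**Lemma 3.5.** *For any two rules and all $x\in\operatorname{dom}g$, $w\in\operatorname{dom}f$ and $y\in Y$, Algorithm 3.1 satisfies*

$$\mathcal L(\hat x_N,\hat w_N,y)-\mathcal L(x,w,\hat y_N)\le\frac1N\Big(\frac{\Lambda_N(x-x_0)}\tau+\frac{\Lambda_N'(y)}\sigma\Big).$$

*The same bound holds for $\Psi(\hat x_N,y)-\Psi(x,\hat y_N)$.*

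*Proof.* Since $u_n\in\partial g(x_n)$ and $y_n\in\partial f(w_n)$,

$$\mathcal L(x_n,w_n,y)-\mathcal L(x,w,y_n)\le\langle u_n+K^\top y_n,x_n-x\rangle+\langle w_n-Kx_n,y_n-y\rangle.$$

Step 2 gives $\delta_n-v_n=\tau(u_n+K^\top y_n)$ and $\delta_n'-v_n'=\sigma(w_n-Kx_n)$. Average over $n$ and use convexity. For the last claim, use $\mathcal L(\hat x_N,\hat w_N,y)\ge\Psi(\hat x_N,y)$ and $\inf_w\mathcal L(x,w,\hat y_N)=\Psi(x,\hat y_N)$. □

In the rest of this section, $X$ and $Y$ are UMD spaces and both rules are given by (3.3)–(3.4). For a parameter $t>0$, set

$$M:=12\beta_X^2\beta_Y^2L,\qquad\tau=\frac{\beta_X^2}{t\beta_Y^2L},\qquad\sigma=\frac{t\beta_Y^2}{\beta_X^2L}.$$

**Theorem 3.6.** *For all $N\ge1$, $x\in\operatorname{dom}g$, $w\in\operatorname{dom}f$ and $y\in Y$,*

$$\mathcal L(\hat x_N,\hat w_N,y)-\mathcal L(x,w,\hat y_N)\le\frac MN\Big(t\|x-x_0\|^2+\frac{\|y\|^2}t\Big).\tag{3.7}$$

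*The same bound holds for $\Psi(\hat x_N,y)-\Psi(x,\hat y_N)$. In particular:*

(a) *Let $(\bar x,\bar y)$ be a saddle point, let $c>0$ satisfy $c\ge2\|\bar y\|$, and put $C_1=M(t\|\bar x-x_0\|^2+c^2/t)$. Then*

$$|\Phi(\hat x_N,\hat w_N)-\inf\mathcal P|\le\frac{C_1}N,\qquad\|K\hat x_N-\hat w_N\|\le\frac{2C_1}{cN}.$$

(b) *Let $g^*$ and $f$ be finite and Lipschitz continuous with constants $R_x>0$ and $R_y>0$. With $x_0=0$ and $t=R_y/R_x$,*

$$\mathcal P(\hat x_N)-\mathcal D(\hat y_N)\le\frac{24\beta_X^2\beta_Y^2LR_xR_y}N.$$

*Proof.* Insert Lemma 3.4 for both rules into Lemma 3.5. By Lemma 2.1, $[\delta]\le\tau L[d']$ and $[\delta']\le\sigma L[d]$. Since $\tau\sigma L^2=1$,

$$\frac{[\delta]^2-[d]^2}{2\tau}+\frac{[\delta']^2-[d']^2}{2\sigma}\le0.$$

The remaining terms give (3.7).

For (a), we argue as in [7]. Let $\Delta=\Phi(\hat x_N,\hat w_N)-\inf\mathcal P$ and $\nu=\|K\hat x_N-\hat w_N\|$. Taking $(x,w)=(\bar x,K\bar x)$ and maximizing over $\|y\|\le c$ gives $\Delta+c\nu\le C_1/N$. The saddle point inequality gives $\Delta\ge-c\nu/2$. These two inequalities imply (a).

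In (b), $\operatorname{dom}g$ and $\operatorname{dom}f^*$ lie in the balls of radii $R_x$ and $R_y$ about the origin. Maximize $\Psi(\hat x_N,y)-\Psi(x,\hat y_N)$ over these domains. □

Now suppose that $g$ is $\gamma$-strongly convex for the norm of $X$. Starting from any $\hat x^0$, run Algorithm 3.1 in stages $j=1,2,\dots$. Stage $j$ restarts both rules, uses $x_0=\hat x^{j-1}$ and $t=\gamma2^j/(16M)$, and performs $2^j$ iterations. Denote its output by $(\hat x^j,\hat w^j,\hat y^j)$.

**Theorem 3.7.** *Let $(\bar x,\bar y)$ be a saddle point, and let $N$ be the total number of iterations at the end of stage $j$. Put $\rho_0=\|\hat x^0-\bar x\|$ and $C_2=\gamma\rho_0^2+80M^2c^2/\gamma$, with $c$ as in Theorem 3.6. Then*

$$|\Phi(\hat x^j,\hat w^j)-\inf\mathcal P|\le\frac{C_2}{N^2},\qquad\|K\hat x^j-\hat w^j\|\le\frac{2C_2}{cN^2}.$$

*If $f$ is finite and $R_y$-Lipschitz, then also*

$$\mathcal P(\hat x^j)-\mathcal D(\hat y^j)\le\frac{4\gamma\rho_0^2+256M^2R_y^2/\gamma}{N^2}.$$

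*Proof.* In stage $j$, the right-hand side of (3.7) equals

$$\frac\gamma{16}\|x-\hat x^{j-1}\|^2+\frac{16M^2}{\gamma4^j}\|y\|^2.\tag{3.8}$$

Let $\rho_j=\|\hat x^j-\bar x\|$. Strong convexity gives $G(\hat x^j,\hat y^j)\ge\gamma\rho_j^2/2$. Therefore $\rho_j^2\le\rho_{j-1}^2/8+32M^2\|\bar y\|^2/(\gamma^24^j)$, and by induction

$$4^j\rho_j^2\le\rho_0^2+64M^2\|\bar y\|^2/\gamma^2.\tag{3.9}$$

Since $N<2^{j+1}$, the quantity (3.8) is at most $C_2/N^2$ for $x=\bar x$ and $\|y\|\le c$. The first two claims follow as in Theorem 3.6(a).

For the last claim, let $\Delta=\mathcal P(\hat x^j)-\mathcal D(\hat y^j)$, and let $x^\circ$ minimize $\Psi(\cdot,\hat y^j)$. Using (3.8) at $x^\circ$ and maximizing over $y\in\operatorname{dom}f^*$ gives

$$\Delta\le\frac\gamma8\|x^\circ-\bar x\|^2+\frac\gamma8\rho_{j-1}^2+\frac{16M^2R_y^2}{\gamma4^j}.$$

Strong convexity also gives $\frac\gamma2\|x^\circ-\bar x\|^2\le\Psi(\bar x,\hat y^j)-\mathcal D(\hat y^j)\le\Delta$. With (3.9) and $\|\bar y\|\le R_y$, we obtain $\frac34\Delta\le4^{-j}(\gamma\rho_0^2/2+48M^2R_y^2/\gamma)$, which implies the claim. □

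## 4 An explicit algorithm — the $\ell_p$ case

Let $X=\ell_p^{m_1}$ and $Y=\ell_q^{m_2}$, where $1<p<\infty$ and $1/p+1/q=1$. Thus $L\ge\|K\|_{p\to p}$. Put

$$\bar p=\max\{p,q\},\qquad\Gamma=2(\bar p-1)\sqrt{\bar p}.$$

In this section, operations on vectors are taken coordinatewise. For a sequence of vectors $d$, let $S_n(d):=(\sum_{i\le n}d_i^2)^{1/2}$.

Write $a_i=v_i-\delta_i$ and $A_n=\sum_{i\le n}a_i$. The rule on $\ell_p$ is

$$\varphi_n(h)=\frac1p\sum_j\big(S_{n-1}(d)_j^2+h_j^2\big)^{p/2},\qquad z_n=\Gamma^{-q}\,\zeta\big(A_{n-1},S_{n-1}(a)\big),\tag{4.1}$$

where $\zeta(0,S)=0$ and, for $A\ne0$,

$$\zeta(A,S)=\alpha_q\operatorname{sgn}(A)\,(|A|+S)^{q-2}\big(|A|-\max\{q-2,0\}\,S\big).$$

The rule on $\ell_q$ is obtained by exchanging $p$ and $q$.

Each rule stores three vectors and updates them in linear time. The kernels are differentiable, strictly convex and separable. If $g$ and $f^*$ are separable, Step 1 therefore reduces to scalar problems. The kernels are related to diagonal AdaGrad [9] and its variants driven by the movement of the iterates [10]. The centers come from a pathwise martingale inequality, as in [1, 11].

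**Lemma 4.1.** *Let $Q=\sum_{n\le N}\langle v_n,d_n\rangle$. For any admissible inputs, the rule (4.1) satisfies*

$$\|S_N(d)\|_p\le2Q^{1/p},\qquad\|S_N(v)\|_q\le\sqrt{\bar p}\,Q^{1/q},\tag{4.2}$$

*and, for all $x$,*

$$\sum_{n\le N}\langle a_n,x-z_n\rangle\le\frac1p\|\Gamma x\|_p^p+\frac1q\Big(\frac{\|S_N(a)\|_q}{2\sqrt{\bar p}}\Big)^q.\tag{4.3}$$

*Proof.* After the two inequalities in (4.2) are raised to the powers $p$ and $q$, all three claims are additive over the coordinates. We may therefore work with scalars. Let $\rho_n=S_n(d)$, so that $v_n=\rho_n^{p-2}d_n$. Terms with $\rho_n=0$ vanish and are omitted. We have

$$Q=\sum_n\rho_n^{p-2}(\rho_n^2-\rho_{n-1}^2).$$

If $p\ge2$, comparison with an integral gives $Q\ge\frac2p\rho_N^p$. Consequently $S_N(v)^2\le\rho_N^{p-2}Q\le pQ^{2/q}$.

If $p<2$, then $Q\ge\rho_N^p$ and

$$S_N(v)^2\le\int_0^{\rho_N^2}t^{p-2}\,dt=\frac{\rho_N^{2p-2}}{p-1}\le qQ^{2/q}.$$

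This proves (4.2).

Next, apply Lemma 2.3 to $h_n=(a_1,\dots,a_n,0,\dots)\in\ell_2$ and $k_n=A_n$, viewed as a multiple of a fixed unit vector. Their increments have equal norms, so $U$ is concave along the line through $(h_{n-1},k_{n-1})$ and $(h_n,k_n)$. The increment of $h$ is orthogonal to $h_{n-1}$. Differentiation shows that the mean of the two one-sided derivatives at $(h_{n-1},k_{n-1})$ is $q\,\zeta(A_{n-1},S_{n-1}(a))\,a_n$. This mean is a supergradient along the line. Summing the supergradient inequalities gives

$$|A_N|^q-(\bar p-1)^qS_N(a)^q\le U(h_N,k_N)\le q\Gamma^q\sum_na_nz_n.$$

Together with Young's inequality $A_Nx\le|A_N/\Gamma|^q/q+|\Gamma x|^p/p$, this yields (4.3). □

**Theorem 4.2.** *Run Algorithm 3.1 with the rules (4.1), $x_0=0$ and $\tau=\sigma=\sqrt{\bar p}/(2L)$. For all $x\in\operatorname{dom}g$, $w\in\operatorname{dom}f$ and $y\in Y$,*

$$\mathcal L(\hat x_N,\hat w_N,y)-\mathcal L(x,w,\hat y_N)\le\frac{2L}{\sqrt{\bar p}\,N}\Big(\frac{\|\Gamma x\|_p^p}p+\frac{\|\Gamma y\|_q^q}q\Big).\tag{4.4}$$

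*Suppose that $\operatorname{dom}g$ and $\operatorname{dom}f^*$ lie in balls of radii $R_x,R_y>0$ about the origin. If the variables are first rescaled so that both radii equal $1/\Gamma$, then*

$$\mathcal P(\hat x_N)-\mathcal D(\hat y_N)\le\frac{8\bar p^{5/2}LR_xR_y}N,$$

*where $L$, $R_x$ and $R_y$ refer to the original problem.*

*Proof.* For independent standard Gaussian variables $\gamma_n$, the quantity $\mathbb E\|\sum_n\gamma_nd_n\|_p^p$ is a fixed multiple of $\|S_N(d)\|_p^p$. This gives the Marcinkiewicz–Zygmund inequality $\|S_N(Kd)\|_p\le L\|S_N(d)\|_p$, and its analogue for $K^\top$ on $\ell_q$.

Let $Q$ and $Q'$ be the sums in Lemma 4.1 for the two rules, and put $T=Q+Q'$. By (4.2),

$$\|S_N(a)\|_q\le\|S_N(v)\|_q+\tau L\|S_N(d')\|_q\le2\sqrt{\bar p}\,T^{1/q}.$$

Likewise, $\|S_N(a')\|_p\le2\sqrt{\bar p}\,T^{1/p}$. Since $\tau=\sigma$, we have $\langle\delta_n,d_n\rangle+\langle\delta_n',d_n'\rangle=0$. Hence (3.1) and (4.3) give

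$$\Lambda_N(x)+\Lambda_N'(y)\le\frac{\|\Gamma x\|_p^p}p+\frac{\|\Gamma y\|_q^q}q+\frac Tq+\frac Tp-T.$$

The last three terms cancel. Lemma 3.5 now proves (4.4), and the same bound for $\Psi(\hat x_N,y)-\Psi(x,\hat y_N)$.

After rescaling, the bracket in (4.4) is at most 1 on the domains, and $L$ is replaced by $\Gamma^2LR_xR_y$. Finally, $2\Gamma^2/\sqrt{\bar p}\le8\bar p^{5/2}$. □

**Corollary 4.3.** *Let $(X,Y)$ be $(\ell_\infty^{m_1},\ell_1^{m_2})$ or $(\ell_1^{m_1},\ell_\infty^{m_2})$, with domains of radii at most $R_x$ and $R_y$ about the origin. Put $\bar p=\max\{2,\ln m_1,\ln m_2\}$. Using the exponent $\bar p$ on the $\ell_\infty$ side, the algorithm of Theorem 4.2 attains a true gap of at most $60\bar p^{5/2}LR_xR_y/N$.*

*Proof.* We have $\|\cdot\|_\infty\le\|\cdot\|_{\bar p}\le\mathrm e\|\cdot\|_\infty$ in both dimensions. Changing the norms multiplies $L$ and one radius by at most $\mathrm e$, and does not increase the other radius. It remains to note that $8\mathrm e^2<60$. □

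The methods of [14, 24] have better logarithmic factors for box-simplex games. Corollary 4.3, however, uses no entries of $K$ and allows arbitrary $g$ and $f^*$ with bounded domains.

## 5 Necessity of the UMD property

Let $E$ be a nonzero reflexive space. In this section, $X=L_2(E)$ and $Y=X^*=L_2(E^*)$. Let $\mathcal C$ be the class of pairs $(g,f^*)$ whose domains lie in the unit balls.

An *$N$-round algorithm* is a deterministic procedure that makes one proximal call to $g$ and then one to $f^*$ in each of $N$ rounds. It then outputs a pair $(\hat x,\hat y)$. Its kernels and its output may depend arbitrarily on earlier answers. Any algorithm making $N$ calls in an arbitrary order can be padded to this form.

We use a resisting oracle, as in [27]. The orthogonal chain of the Euclidean argument is replaced by a martingale.

**Lemma 5.1.** *Let $0<\beta_0<\beta_E$. There is an integer $m$ with the following property. For every integer $T\ge1$ and $\epsilon=\beta_0/(2(T+m))$, points $(\xi_j,\eta_j)$, $j=0,\dots,2T$, of the unit balls of $X$ and $Y$ can be chosen successively so that:*

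(a) *$\langle\xi_j,\eta_j\rangle=\epsilon$ for odd $j$, and $\langle\xi_j,\eta_j\rangle=0$ for even $j$;*

(b) *$\xi_j-\xi_{j-1}$ annihilates $\mathcal Y_j$, and $\eta_j-\eta_{j-1}$ annihilates $\mathcal X_j$. Here $\mathcal X_j\subset X$ and $\mathcal Y_j\subset Y$ are arbitrary finite sets, announced after $(\xi_{j-1},\eta_{j-1})$ has been chosen.*

*Proof.* Choose martingale differences $e_1,\dots,e_m$ and signs $\theta_i$ with $\|\sum_ie_i\|_{L_2}=1$ and $\|\sum_i\theta_ie_i\|_{L_2}>\beta_0$. We may assume that all atoms have positive probability. Let $\psi$ be an $E^*$-valued random vector of $L_2$ norm one that norms $\sum_i\theta_ie_i$. Put

$$\chi_i=e_1+\dots+e_i,\qquad\psi_i=\mathbb E(\psi\mid\mathcal F_i),\qquad a_i=\mathbb E\langle e_i,\psi_i-\psi_{i-1}\rangle.$$

All $\chi_i$ and $\psi_i$ have $L_2$ norm at most one, and $\sum_i|a_i|\ge\sum_i\theta_ia_i>\beta_0$.

*Configurations.* Give $\omega\in[0,1]$ the sign $s(\omega)=1$ if $\omega\le1/2$, and $s(\omega)=-1$ otherwise. A configuration assigns to each $\omega$, measurably, a level $i$ and an atom $C$ of $\mathcal F_i$. It defines

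$$\xi(\omega)=\chi_i(C),\qquad\eta(\omega)=s(\omega)\psi_i(C).$$

We require that, for each sign and level, the points are distributed over the atoms in proportion to their probabilities. This ensures $\|\xi\|\le1$ and $\|\eta\|\le1$. Initially all points are at level 0, so $\xi_0=0$.

*Elementary moves.* Suppose that the points of sign $s$ at level $i-1$ have total measure $\mu_0$, and let $0<\mu\le\mu_0$. For an atom $C$ of $\mathcal F_{i-1}$, let $\Omega_C$ be the set of these points assigned to $C$. Split $\Omega_C$ into a remainder and one piece for each atom $C'\subset C$ of $\mathcal F_i$, where the piece for $C'$ has proportion

$$t_{C'}=\frac{\mu\,\mathbb P(C')}{\mu_0\,\mathbb P(C)}.$$

By Lemma 2.4, we may require the same proportions for the integrals of the finitely many functions

$$1,\qquad\omega\mapsto\langle e_i(C''),y(\omega)\rangle,\qquad\omega\mapsto\langle x(\omega),(\psi_i-\psi_{i-1})(C'')\rangle.$$

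Here $C''$ ranges over the atoms of $\mathcal F_i$, $x\in\mathcal X_j\cup\{\xi\}$ and $y\in\mathcal Y_j\cup\{\eta\}$. Move each piece to its atom $C'$ at level $i$. The result is again a configuration.

For each such $y$, the martingale property gives

$$\langle\Delta\xi,y\rangle=\sum_C\int_{\Omega_C}\Big\langle\sum_{C'\subset C}t_{C'}e_i(C'),\ y(\omega)\Big\rangle d\omega=0.$$

Similarly, $\langle x,\Delta\eta\rangle=0$ for each such $x$. In particular, the move changes $\langle\xi,\eta\rangle$ by exactly $\langle\Delta\xi,\Delta\eta\rangle=s\mu a_i$.

*Schedule.* Treat $i=1,\dots,m$ in turn. For each $i$, perform $\lfloor|a_i|/(2\epsilon)\rfloor$ pairs of moves with $\mu=\epsilon/|a_i|$, first for the sign $\operatorname{sgn}a_i$ and then for the opposite sign. These change the pairing by $+\epsilon$ and $-\epsilon$.

The two signs then have equal measure left at level $i-1$. Move both remainders to level $i$. This leaves the pairing unchanged, and we count it as part of the next upward move. The total number of pairs is at least $\beta_0/(2\epsilon)-m=T$. □

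**Theorem 5.2.** *Let $K=I$ and $0<\beta_0<\beta_E$, and let $m$ be as in Lemma 5.1. For every $N$-round algorithm, there are an instance in $\mathcal C$, valid oracle answers and a saddle point $(\bar x,\bar y)$ such that*

$$\mathcal P(\hat x)-\mathcal D(\hat y)\ge G(\hat x,\hat y)\ge\frac{\beta_0}{2(N+1+m)}.$$

*Proof.* Apply Lemma 5.1 with $T=N+1$. Let $\mathcal X_j$ consist of all earlier $\xi_i$ and all points returned so far by calls to $g$. Let $\mathcal Y_j$ consist of all earlier $\eta_i$ and all points returned so far by calls to $f^*$.

In round $n$, choose $(\xi_{2n-1},\eta_{2n-1})$ and answer the call to $g$ using

$$g_n(x):=\iota(x)+\max_{1\le i\le n}\{\epsilon-\langle x,\eta_{2i-1}\rangle\}.$$

Then choose $(\xi_{2n},\eta_{2n})$ and answer the call to $f^*$ using

$$h_n(y):=\iota(y)+\max_{1\le i\le n}\langle\xi_{2i},y\rangle.$$

Answers exist by reflexivity and the subdifferential sum rule. When the algorithm stops, add $\hat x$ to the sets $\mathcal X_j$ and choose the last two pairs. Define $g_T$ and $h_T$ by the same formulas, and put

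$$(\bar x,\bar y)=(\xi_{2T},\eta_{2T}),\qquad g=\max\{g_T,-\langle\cdot,\bar y\rangle\},\qquad f^*=h_T.$$

We first check the answers. If $x_n$ was returned in round $n$, then (b) gives $\langle x_n,\eta_j\rangle=\langle x_n,\eta_{2n-1}\rangle$ for all $j\ge2n-1$. Hence $g(x_n)=g_n(x_n)$. Since $g\ge g_n$, the returned minimizer, value and subgradient remain valid for $g$. The same argument applies to $f^*$.

Next, (a) and (b) give

$$\langle\bar x,\eta_{2i-1}\rangle=\epsilon,\qquad\langle\xi_{2i},\bar y\rangle=0\qquad(1\le i\le T).$$

It follows that $g(\bar x)=f^*(\bar y)=\langle\bar x,\bar y\rangle=0$. Since $g\ge-\langle\cdot,\bar y\rangle$ and $f^*\ge\langle\bar x,\cdot\rangle$, the pair $(\bar x,\bar y)$ is a saddle point with value 0.

Finally, $\langle\hat x,\bar y\rangle=\langle\hat x,\eta_{2T-1}\rangle$. Therefore $\Psi(\hat x,\bar y)\ge\epsilon$, whereas $\Psi(\bar x,\hat y)\le0$. □

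**Theorem 5.3.** *For a nonzero reflexive space $E$, with $X=L_2(E)$ and $Y=X^*$, the following are equivalent.*

(i) *$E$ is UMD.*

(ii) *There is a constant $C$ such that, for every $N$, some $N$-round algorithm using $2N$ products with each of $K$ and $K^\top$ attains $\mathcal P(\hat x)-\mathcal D(\hat y)\le C/N$ on $\mathcal C$ for all $K$ with $\|K\|\le1$.*

(iii) *There is a constant $C$ such that, for every $N$, some $N$-round algorithm attains $G(\hat x,\hat y)\le C/N$ on $\mathcal C$ for $K=I$ and every saddle point.*

*One can take $C=24\beta_E^4$, and every admissible constant satisfies $C\ge\beta_E/2$.*

*Proof.* Since $\beta_X=\beta_Y=\beta_E$, Theorem 3.6(b) shows that (i) implies (ii). Statement (ii) implies (iii) because $G$ is at most the true gap. If (iii) holds, let $N\to\infty$ in Theorem 5.2. This gives $\beta_0\le2C$ for every $\beta_0<\beta_E$. □

There are uniformly convex spaces that are not UMD [2]. Hence uniform convexity of the norm does not guarantee the rate $\mathcal O(1/N)$.

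## 6 Conclusions

With adaptively chosen proximal kernels, the rates that Chang and Yang obtained in Euclidean spaces are attainable by full-splitting algorithms in every pair of UMD spaces. For deterministic algorithms on $L_2(E)$ paired with its dual, with $E$ reflexive, the UMD property is also necessary. This is so whether accuracy is measured by the true duality gap or by the weaker gap (1.3).

Several questions remain open. We have explicit rules only in the $\ell_p$ setting, and efficient rules for Schatten classes would turn the bound for spectral norm problems into a bound on running time. The best constant in Theorem 5.3 is located only between $\beta_E/2$ and $24\beta_E^4$. Our lower bound also does not cover randomized algorithms, or the space $E$ itself in place of $L_2(E)$.
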